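# What the LDOS Cannot See: Twists of Degenerate Kohn–Sham Orbitals

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that predict Kohn–Sham Hamiltonians can be trained through the cumulative local density of states (LDOS). This signal is known to respond to every error and to determine the Hamiltonian, provided that all orbital energies are distinct. Symmetry violates that condition in acetylene, benzene, methane and crystals, and we ask what is then lost.

For a linear molecule in a segmented spherical Gaussian basis, with no accidental degeneracy, we find all errors that are invisible to first order. They are the *twists*, which make degenerate orbitals helical. Acetylene in def2-SVP has 29 of them, including a π–π\* coupling. For almost every such Hamiltonian the loss is quartic along the twists, so the sharp local stability exponent is 1/2.

For nonlinear molecules we prove identifiability and Lipschitz stability under explicit conditions on the orbital coefficients. These hold for almost every symmetric Hamiltonian if the Gaussian exponents are generic and an atom off the rotation axes carries contracted $s$ and $p$ shells.

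This protection comes from the incompleteness of the basis. In a complete basis, any spatial symmetry of finite order at least three produces a family of Hamiltonians, indexed by a free function, with identical LDOS. Finally, in a Gaussian basis, adding orbital derivatives to the signal removes every blind direction when no level is more than doubly degenerate.

## 1 Introduction

A Hamiltonian network predicts the Kohn–Sham matrix of a molecule, and its users read off the eigenvalues and eigenvectors. A good training signal should notice every error that changes them. The electron density does not. Sun et al. (2026) therefore proposed the *cumulative LDOS* $N(\mathbf r,E)$, the density of the orbitals with energy below $E$. They proved that its first-order response to an error is injective and that it determines the Hamiltonian.

Both guarantees assume a non-degenerate spectrum, and the assumption matters. A simple level contributes $\psi^2$ to $N$, which fixes an analytic orbital up to sign. A double level contributes only $\psi_1^2+\psi_2^2$. This sum is unchanged if the pair is rotated by a different angle at every point of space. The question is whether such rotations can be realized within the basis while keeping all orbitals orthonormal.

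Acetylene shows that they can, at least to first order. With the molecule on the $z$ axis, its π orbitals have the form $(xf,yf)$ and its π\* orbitals $(xg,yg)$. Consider an error that couples $xf$ to $yg$ with strength $t$, and $yf$ to $xg$ with strength $-t$. It mixes occupied with virtual orbitals, so it changes the density matrix to first order. Yet the response of $N$ is proportional to $xf\cdot yg-yf\cdot xg=0$ at every point and energy.

Our contributions are the following.

- **Problem.** For linear molecules without accidental degeneracy, we show that these twists are exactly the blind directions of the cumulative LDOS. No covariant scalar observable detects their sign. For almost every such Hamiltonian we determine the local growth of the loss up to constants (Sec. 3.1).
- **Solution.** We give conditions on the orbital coefficients under which both guarantees extend to degenerate spectra, with Lipschitz stability (Sec. 3.2). For multiplicities at most two, a derivative-resolved LDOS restores them without those conditions (Sec. 3.4).
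- **Results and implications.** In a complete basis, a symmetry of finite order at least three destroys identifiability, also when the LDOS of a crystal is resolved by $k$-point. A finite basis detects the resulting errors only through its own incompleteness (Sec. 3.3).

## 2 Background

**Notation.** The basis spans an $n$-dimensional real space $\mathcal U\subset L^2(\mathbb R^3)$. A Hamiltonian is a real symmetric operator on $\mathcal U$, which absorbs the overlap matrix. We write $H^\star$ for the reference, $\hat H$ for a prediction and $\Delta=\hat H-H^\star$ for the error, with the Frobenius norm. Following Sun et al. (2026), *sector B* is the occupied–virtual block of $\Delta$ in the reference orbital basis. "Almost every" refers to Lebesgue measure on the Hamiltonians with the stated symmetry.

**Gaussian bases.** The basis is a union of *shells*. Shell $a$ has a centre $\mathbf A_a$, an angular momentum $l_a$ and a radial function
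$$R_a(\mathbf r)=\sum_k c_{ak}\,e^{-\alpha_{ak}|\mathbf r-\mathbf A_a|^2},\qquad c_{ak}\ne0 .$$
It consists of the functions $R_ap$, where $p$ is a harmonic polynomial, homogeneous of degree $l_a$ in $\mathbf r-\mathbf A_a$. The shell is *contracted* if the sum has at least two terms. We assume throughout that each shell contains a Gaussian, meaning an exponent together with a centre, that no other shell uses. Segmented sets such as def2-SVP have this property.

**Levels and the cumulative LDOS.** A *level* is an eigenspace. We collect an orthonormal basis of the level with energy $\lambda$ and multiplicity $d$ in a vector
$$\Psi_\lambda=(\psi_1,\dots,\psi_d)^\top=\sum_aR_a\,\mathbf p_a ,$$
and call the polynomial vector $\mathbf p_a$ its *coefficient* on shell $a$. On an $s$ shell it is a constant vector in $\mathbb R^d$. With $\Phi$ the standard normal distribution function and $\sigma>0$ a smoothing width,
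$$N[H](\mathbf r,E)=\sum_\lambda|\Psi_\lambda(\mathbf r)|^2\,s_E(\lambda),\qquad s_E(\lambda)=\Phi\Big(\frac{E-\lambda}{\sigma}\Big).\tag{1}$$

**The loss.** Fix a bounded open energy window $I$, and let
$$\mathcal L(\hat H)=\big\|N[\hat H]-N[H^\star]\big\|^2_{L^2(\mathbb R^3\times I)} .$$
This is the unsampled form of the loss of Sun et al. (2026). A bounded positive spatial weight, such as their core suppression, changes none of our results. Let $L$ be the derivative of $H\mapsto N[H]$ at $H^\star$. An error $\Delta$ is *blind* if $L\Delta=0$.

## 3 Blind Directions of the Cumulative LDOS

We treat linear molecules first (Sec. 3.1), then nonlinear ones (Sec. 3.2), and then the complete-basis limit (Sec. 3.3). Appendix A contains the proofs.

### 3.1 Where the response vanishes

Suppose that all centres lie on the $z$ axis, and put $w=x+iy$. For $m\ge0$, let $\mathcal F_m$ be the space of real axisymmetric functions $f$ with $w^mf\in\mathcal U+i\mathcal U$. Its dimension $n_m$ is the number of shells with $l_a\ge m$.

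A symmetric operator that commutes with rotations about the axis is given by a real symmetric matrix on $\mathcal F_0$ and, for each $m\ge1$, a Hermitian matrix on the complex span of $w^m\mathcal F_m$. Reflection in a plane containing the axis conjugates these matrices. They are therefore real if the operator has the full symmetry $C_{\infty v}$.

**Definition 3.1 (Twist).** A *twist* is an error that commutes with rotations about the axis and changes sign under reflection in a plane containing it. Equivalently, it vanishes on $\mathcal F_0$ and its other blocks are $ib_m$, with $b_m$ real and antisymmetric.

In spectroscopic notation, twists have symmetry $\Sigma^-$. To first order, a twist sends a π orbital $xf$ to $xf-t\,yg$. Its nodal surface then turns around the axis by an angle that varies along the molecule.

**Theorem 3.2 (Linear molecules).** *Let $H^\star$ be $C_{\infty v}$-invariant with no accidental degeneracy, that is, with every level irreducible. Then:*

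*(i) The blind sector.* *An error is blind if and only if it is a twist. The blind errors form a space of dimension $\sum_{m\ge1}\binom{n_m}{2}$.*

*(ii) Exact ambiguity.* *Every twist $K$ satisfies $N[H^\star+K]=N[H^\star-K]$. The same holds for every $C_{\infty v}$-covariant map from Hamiltonians to scalar functions on $\mathbb R^3$.*

*(iii) Quartic growth.* *Write $\Delta=K+Y$, with $K$ a twist and $Y$ orthogonal to the twists. For almost every $C_{\infty v}$-invariant $H^\star$ there are $c,C>0$ such that, for all small $\Delta$,*
$$c\,\big(\|Y\|^2+\|K\|^4\big)\le\mathcal L(H^\star+\Delta)\le C\,\big(\|Y\|^2+\|K\|^4\big).\tag{2}$$
*If the basis has $D_{\infty h}$ symmetry, (2) also holds for almost every $D_{\infty h}$-invariant $H^\star$.*

**Implications.** Twists exist as soon as the basis has two $p$ shells. In that case, (ii) shows that $N$ is not injective on any neighbourhood of $H^\star$. Where (2) holds, an LDOS error of size $\epsilon$ locally bounds the Hamiltonian error by $O(\epsilon^{1/2})$, and the exponent cannot be improved.

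More sample points, a wider window or a smaller $\sigma$ do not help. By (ii), neither does adding the electrostatic potential or the kinetic-energy density.

The effect also reaches non-degenerate spectra. The response depends continuously on the geometry and the Hamiltonian. Its smallest singular value therefore tends to zero as a bent molecule and its Hamiltonian approach a linear one that has twists.

### 3.2 From non-collinear atoms to identifiability

Products of basis functions satisfy many linear relations, such as $p_{1x}p_{2y}=p_{1y}p_{2x}$. One therefore cannot read the projector onto a level off its density. We need only an independence property of the radial parts, and only for some of them.

**Definition 3.3 (Isolated shell).** Shell $a$ is *isolated* if, for every shell $b$, the product $R_aR_b$ is not a combination, with rational functions of $\mathbf r$ as coefficients, of the products $R_cR_e$ with $\{c,e\}\ne\{a,b\}$.

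**Lemma 3.4 (Contracted shells are generically isolated).** *Fix any geometry. Give each element a list of shells, and treat the exponents in these lists as independent parameters. For almost every choice of exponents, every contracted shell is isolated.*

Atoms of the same element share their exponents here, so the basis keeps the symmetry of the molecule.

**Theorem 3.5 (Nonlinear molecules).** *Suppose that each level of $H^\star$ satisfies one of the following conditions:*

- *(a) it is simple;*
- *(b) it is double, has a nonzero coefficient on an isolated shell, and has nonzero coefficients on shells at three non-collinear centres;*
- *(c) it has any multiplicity $d$, and its coefficients on the isolated $s$ shells span $\mathbb R^d$.*

*Then:*

*(i) No blind sector.* *$L$ is injective.*

*(ii) Identifiability.* *$N[\hat H]=N[H^\star]$ on $\mathbb R^3\times I$ only if $\hat H=H^\star$.*

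*(iii) Lipschitz stability.* *On every bounded set of predictions, $\mathcal L(\hat H)\ge c\,\|\hat H-H^\star\|^2$ for some $c>0$.*

The prediction need not share any symmetry with the reference.

The reason for (b) is geometric. An isolated shell forces the position-dependent rotation of the pair to be a rational function of $\mathbf r$. Because shell polynomials are homogeneous, this rotation must be constant along the lines through each atom that carries the level. On a linear molecule it can still depend on the azimuth. Three non-collinear atoms force it to be constant.

**Corollary 3.6 (Finite point groups).** *Let a finite point group $G$ permute the shells. Suppose that either*

- *$G$ is axial, and an atom off the principal axis carries an isolated $p$ shell; or*
- *$G$ is cubic or icosahedral, and an atom on no rotation axis carries an isolated $s$ shell and an isolated $p$ shell.*

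*Then the conclusions of Theorem 3.5 hold for almost every $G$-invariant $H^\star$.*

### 3.3 The complete-basis limit

Theorem 3.5 works because a twisted orbital does not fit in the basis. In a complete basis it does.

Let space be $\mathbb R^3$ or a flat torus. Let $\tau$ be an isometry of finite order at least three, and put $T\psi=\psi\circ\tau^{-1}$. Examples are a threefold rotation and a lattice translation of a periodic supercell at least three cells long. For a smooth, bounded, real function $q$ with $q\circ\tau=q$, define
$$\Omega_q=q\,(T-T^{-1}),\qquad U_q=\exp\Omega_q .$$
The operator $U_q$ is real and orthogonal, and it commutes with $T$.

For an operator $H$ on $L^2$, we read $N[H](\cdot,E)$ as the measure $D\mapsto\operatorname{tr}(1_D\,s_E(H)\,1_D)$. This extends (1) and allows continuous spectrum.

**Theorem 3.7 (Hamiltonians with the same LDOS).** *Let $H$ be real, self-adjoint and commute with $T$.*

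*(i) Exact invariance.* *If $H$ acts on $L^2$, then $N[U_qHU_q^{-1}]=N[H]$ at every energy, for every $q$ as above.*

*(ii) Large orbital errors.* *If $T\psi=e^{i\theta}\psi$, then*
$$U_q\psi=e^{2iq\sin\theta}\,\psi .\tag{3}$$
*If moreover $\sin\theta\ne0$ and $\nabla q\ne0$ almost everywhere, the overlap of $U_{tq}\psi$ with any fixed orbital tends to zero as $t\to\infty$.*

*(iii) Finite bases.* *Let $H$ act on a finite-dimensional $T$-invariant space $\mathcal U$ with orthogonal projector $\Pi$, and extend $s_E(H)$ by zero. Put $\tilde U=\exp(\Pi\Omega_q\Pi)$ and $\hat H=\tilde UH\tilde U^{-1}$, again a Hamiltonian on $\mathcal U$. Then*
$$\int\big|N[\hat H]-N[H]\big|(\mathbf r,E)\,d\mathbf r\le2\,\big\|(\tilde U-U_q)\,s_E(H)\big\|_{\mathrm{tr}} .\tag{4}$$
*Along any sequence of such bases and Hamiltonians for which $\Pi\to1$ strongly and $s_E(H)$ converges in trace norm, the right side tends to zero and $\tilde U\to U_q$ strongly.*

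**Implications.** Along a sequence as in (iii), a prediction can have all orbital energies exactly right and a vanishing LDOS error, while a degenerate orbital is nearly orthogonal to the level it should belong to.

Equivariance does not exclude these errors. Each element of an axial group either commutes with $\tau$ or inverts it. If $q$ is even under elements of the first kind and odd under those of the second, $U_q$ commutes with the whole group.

**Remark 3.8 (Crystals).** Equation (3) multiplies each Bloch function by a periodic phase, also in an infinite crystal. Hence even the $k$-resolved LDOS is unchanged.

Consider an isolated band of a one-dimensional crystal with unit period. The cell-periodic functions change by $u_k\mapsto e^{-2iq\sin k}u_k$. The Berry phase $\int i\langle u_k,\partial_ku_k\rangle\,dk$ therefore changes by
$$2\int_{-\pi}^{\pi}\cos k\;\langle u_k,q\,u_k\rangle\,dk .$$
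This is linear in $q$. Unless $\int\cos k\,|u_k|^2dk$ vanishes identically, the polarization of the band (King-Smith & Vanderbilt, 1993) can take any value at fixed LDOS.

### 3.4 A signal that sees twists

By Theorem 3.2(ii), no scalar field can repair the loss on linear molecules. A tensor field can. Define
$$N_{\alpha\beta}[H](\mathbf r,E)=\sum_\lambda\partial_\alpha\Psi_\lambda\cdot\partial_\beta\Psi_\lambda\;s_E(\lambda),\qquad\alpha,\beta\in\{x,y,z\}.$$
This is the cumulative signal of a tunnelling microscope with $p$-wave tips of all orientations (Chen, 1990). It uses the same eigendecomposition as $N$, together with the gradients of the basis functions.

**Proposition 3.9 (Derivatives remove the blind sector).** *If every level of $H^\star$ has multiplicity at most two, then $(N,N_{\alpha\beta})$ on $\mathbb R^3\times I$ determines $H^\star$ and has an injective first-order response. No condition on the geometry and no isolated shell is needed.*

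## 4 Examples

**Linear molecules.** If $o_m$ levels of azimuthal number $m$ are occupied, the twists inside sector B form a space of dimension $\sum_{m\ge1}o_m(n_m-o_m)$. These twists change the density matrix to first order. Table 1 gives the counts in def2-SVP, which has $2s1p$ shells on hydrogen and $3s2p1d$ on carbon and nitrogen.

*Table 1: Blind directions in def2-SVP, from Theorem 3.2(i), assuming no accidental degeneracy.*

| molecule | $n$ | $n_1$ | $n_2$ | $o_1$ | blind directions | in sector B |
|---|---|---|---|---|---|---|
| HCN | 33 | 7 | 2 | 1 | 22 | 6 |
| C₂H₂ | 38 | 8 | 2 | 1 | 29 | 7 |
| C₂N₂ | 56 | 12 | 4 | 2 | 72 | 20 |
| HC₃N | 61 | 13 | 4 | 2 | 84 | 22 |
| C₄H₂ | 66 | 14 | 4 | 2 | 97 | 24 |

A network that is equivariant under reflections cannot produce a twist on these molecules. Equivariance under rotations alone does not forbid one.

**Benzene and C₆₀.** The carbon atoms of benzene lie off the sixfold axis, and those of C₆₀ lie on no rotation axis. With contracted $s$ and $p$ shells and generic exponents, Lemma 3.4 and Corollary 3.6 apply to both. This includes the fivefold levels of C₆₀.

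**Methane.** All atoms lie on rotation axes, so Corollary 3.6 does not apply. The def2-SVP shells decompose as $6A_1+7T_2+2E+T_1$. Suppose that the hydrogen $p$ shells and one set of hydrogen $s$ shells are isolated. For almost every symmetric Hamiltonian, the $T_2$ levels then satisfy (c) and the $E$ levels satisfy (b). Appendix A.3 handles the single $T_1$ level, and the conclusions of Theorem 3.5 hold.

## 5 Related Work

**Spectral objectives and identifiability.** The closest work is that of Sun et al. (2026), whose theorem is the case of Theorem 3.5(i, ii) in which all levels are simple. We reuse their separation of $N$ by energy profiles. They also noticed the relation $p_{1x}p_{2y}=p_{1y}p_{2x}$, as an obstacle to a finite-sample theorem. Zhou et al. (2026) recover non-degenerate matrix families from their spectra and derivative couplings, which are different data.

**Densities and density matrices.** Harriman (1986) showed that the density determines the density matrix when the products of basis functions are linearly independent, and that complete bases never have this property. Theorem 3.5 applies to bases with dependent products. Changing orbitals by position-dependent phases at fixed density is also a classical device (Harriman, 1981), and Gonze et al. (1995) showed that the periodic density does not fix the polarization. Theorem 3.7 preserves the density of every level at once and keeps the Hamiltonian real.

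**Phase retrieval.** Recovering a level from its density is an instance of vector-valued phase retrieval, for which Chen et al. (2019) give an abstract characterization. Lemma A.3 proves uniqueness, together with its first-order version, for atom-centred Gaussians.

**Helical orbitals.** That a $\Sigma^-$ excitation has no transition density is a familiar selection rule, and it is the mechanism behind Theorem 3.2(ii). The additions here are that nothing else is blind and that the growth is exactly quartic. Helical orbitals occur as true orbitals of cumulenes and related chains (Hendon et al., 2013; Garner et al., 2018).

## 6 Conclusion

At a degenerate level, the cumulative LDOS records the length of a vector of orbitals and discards its direction. On a linear molecule without accidental degeneracy, this leaves exactly the twists unseen to first order. On nonlinear molecules that meet the conditions of Theorem 3.5, the Gaussian basis cannot represent a twist, and the Hamiltonian is stably determined. In a complete basis, a symmetry of finite order at least three gives exact ambiguities. Extensions of LDOS training to large bases and to crystals should therefore retain a term that sees the direction, such as the element-wise loss. Appendix B lists what remains open.

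## A Proofs

All functions in a Gaussian basis extend to entire functions. A product of such functions vanishes identically only if a factor does.

Gaussians with distinct pairs of exponent and centre are linearly independent over the rational functions. To see this, clear denominators, restrict to a generic line and compare growth at infinity. By the assumption of Sec. 2, the $R_a$ are therefore independent over the rational functions.

### A.1 Reduction to levels

Write $\Phi_\lambda(E)=s_E(\lambda)$ and $\varphi_\lambda(E)=\Phi'((E-\lambda)/\sigma)$. As Sun et al. (2026) observe, these functions are linearly independent on $I$ for distinct $\lambda$. Indeed, a relation extends analytically to $\mathbb R$, and its derivative is a relation among distinct Gaussians with linear coefficients.

Since $s_E$ is entire, $H\mapsto N[H]$ is a smooth map into $L^2(\mathbb R^3\times I)$, also at degenerate $H$.

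**Lemma A.1.** *(a) $N[\hat H]=N[H^\star]$ if and only if the two Hamiltonians have the same eigenvalues and multiplicities, and $|\hat\Psi_\lambda|=|\Psi_\lambda|$ for every $\lambda$.*

*(b) Let $\Delta_{\lambda\mu}$ be the block of $\Delta$ between two reference levels, and put $X_\lambda=\sum_{\mu\ne\lambda}\Delta_{\lambda\mu}\Psi_\mu/(\lambda-\mu)$. Then*
$$L\Delta=\sum_\lambda\Big[\,2\,(\Psi_\lambda\cdot X_\lambda)\,\Phi_\lambda-\sigma^{-1}(\Psi_\lambda\cdot\Delta_{\lambda\lambda}\Psi_\lambda)\,\varphi_\lambda\Big].\tag{5}$$
*Hence $\Delta$ is blind if and only if, for every $\lambda$,*
$$\Psi_\lambda\cdot X_\lambda=0\quad\text{and}\quad\Psi_\lambda\cdot\Delta_{\lambda\lambda}\Psi_\lambda=0 .\tag{6}$$
*For multiplicity at most two, the second equation forces $\Delta_{\lambda\lambda}=0$.*

*Proof.* For (a), compare the coefficients of the $\Phi_\lambda$ over the union of the two spectra. The multiplicity is $\int|\Psi_\lambda|^2$.

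For (b), the Daleckii–Krein formula (Bhatia, 1997) says that the derivative of $s_E(H)$ multiplies $\Delta_{\lambda\mu}$ by the divided difference of $s_E$. This is $(\Phi_\lambda-\Phi_\mu)/(\lambda-\mu)$ for $\lambda\ne\mu$, and $-\varphi_\lambda/\sigma$ for $\lambda=\mu$. Collecting terms gives (5), and independence gives (6).

Finally, a nonzero quadratic form in at most two variables factors over $\mathbb C$ into linear forms. It cannot vanish on linearly independent real analytic functions. ∎

For a double level we identify $\mathbb R^2$ with $\mathbb C$. We write $\psi=\psi_1+i\psi_2$ for $\Psi_\lambda$ and $\chi$ for $X_\lambda$, so that $\Psi_\lambda\cdot X_\lambda=\operatorname{Re}(\bar\psi\chi)$.

### A.2 Linear molecules

**Proof of Theorem 3.2(ii).** Let $F$ be a covariant scalar observable. The operator $H^\star+K$ commutes with rotations about the axis, so $F[H^\star+K]$ is axisymmetric. An axisymmetric scalar function is also invariant under the mirror $y\mapsto-y$. That mirror maps $H^\star+K$ to $H^\star-K$, so $F[H^\star+K]=F[H^\star-K]$. ∎

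**Proof of Theorem 3.2(i).** Twists are blind by (ii). Conversely, let $\Delta$ be blind. Each level is either a simple level in $\mathcal F_0$ or a double level $\psi=w^mf$ with $f\in\mathcal F_m$ and $m\ge1$. By Lemma A.1, all blocks $\Delta_{\lambda\lambda}$ vanish. For simple levels, (6) gives $X_\lambda=0$, so $\Delta$ vanishes on $\mathcal F_0$.

For a double level, (6) gives $\operatorname{Re}(\bar w^m\chi)=0$. Write $\chi=\sum_aR_a\chi_a$. Independence of the $R_a$ gives $\operatorname{Re}(\bar w^m\chi_a)=0$ for every shell.

Expand $\chi_a=\sum_kY_k$, where $Y_k$ is a complex multiple of the solid harmonic of degree $l_a$ and azimuthal number $k$. For $j\ge1$, the $j$th azimuthal Fourier coefficient of the equation reads
$$\bar w^m\,Y_{m+j}+w^m\,\overline{Y_{m-j}}=0 .$$
Thus $|Y_{m+j}|=|Y_{m-j}|$. A nonzero $Y_k$ vanishes along the axis to order exactly $|k|$, and $m+j\ne|m-j|$. So both terms are zero.

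Only $Y_m$ remains, and the equation makes $\bar w^mY_m$ imaginary. Hence $\chi\in iw^m\mathcal F_m$. By the definition of $X_\lambda$,
$$\Delta\psi=(\lambda-H^\star)\chi\in iw^m\mathcal F_m .$$
So $\Delta$ commutes with rotations and has purely imaginary blocks. It is a twist. ∎

Part (iii) needs a divisibility lemma.

**Lemma A.2.** *Let $\mathcal F$ be a finite-dimensional real space of entire functions on $\mathbb C^3$ that are real on $\mathbb R^3$. Let $\mathcal F'\neq0$ be either $\mathcal F$ itself or, if $\mathcal F$ is invariant under $z\mapsto-z$, its even or its odd part. For almost every $f\in\mathcal F'$, the equation $g^2=fh$ with $g,h\in\mathcal F$ forces $g$ to be a multiple of $f$.*

*Proof.* Complexify both spaces. The set of $f$ for which the conclusion fails is a projection of a constructible set, so it is constructible by Chevalley's theorem. It suffices to show that its complement has positive measure. The bad set then lies in a proper algebraic subset, whose real points form a null set.

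Let $k=\dim\mathcal F'$. Choose $k-1$ points whose evaluation functionals on $\mathcal F'$ are independent, and a nonzero $f_0\in\mathcal F'$ vanishing at them. Apply Hurwitz's theorem on a complex line through each point on which $f_0\not\equiv0$. Every $f$ near $f_0$ then has zeros $\mathbf r_1,\dots,\mathbf r_{k-1}\in\mathbb C^3$ near these points. Their evaluations are still independent, so an element of $\mathcal F'$ that vanishes at all $\mathbf r_i$ is a multiple of $f$.

The pairs $(f,\mathbf r)$ with $f(\mathbf r)=0$, where $\mathbf r$ is not a common zero of $\mathcal F'$, form a manifold. By Sard's theorem for its projection to $f$, almost every $f$ has $df\ne0$ at all such zeros.

Take $f$ with both properties, and let $g^2=fh$. Then $g(\mathbf r_i)=0$, and differentiating gives $h(\mathbf r_i)=0$. If $\mathcal F'=\mathcal F$, we are done.

Otherwise $f$ has a parity, so $g$ and $h$ also vanish at the mirror images of the $\mathbf r_i$. Their components $g',h'$ in $\mathcal F'$ therefore vanish at the $\mathbf r_i$, which gives $g'=af$ and $h'=bf$. Put $g''=g-g'$. The even part of $g^2=fh$ is $g'^2+g''^2=fh'$, so $g''^2=(b-a^2)f^2$. Thus $g''$ is a multiple of $f$. It has the opposite parity, so it is zero. ∎

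**Proof of Theorem 3.2(iii).** The invariant Hamiltonians are direct sums of arbitrary real symmetric blocks, on the spaces $\mathcal F_m$ or on their even and odd parts. Under a Gaussian measure, which has the same null sets as Lebesgue measure, each eigenvector of a block is uniformly distributed in direction. So almost every $H^\star$ has no accidental degeneracy, and all its eigenfunctions $w^mf_j$ satisfy the conclusion of Lemma A.2 with $\mathcal F=\mathcal F_m$. Fix such an $H^\star$.

For a twist $K$, let $Q(K)$ be the coefficient of $t^2$ in $N[H^\star+tK]$. We claim that $Q(K)$ lies in the range of $L$ only if $K=0$.

Fix $m\ge1$, and let $ib$ be the block of $K$ in the eigenbasis. Its diagonal is zero, so the eigenvalues of the perturbed block are $\varepsilon_j+O(t^2)$. The normalized eigenfunctions are
$$w^m\big(f_j+it\,g_j+t^2h_j+O(t^3)\big),\qquad g_j=\sum_{k\ne j}\frac{b_{kj}}{\varepsilon_j-\varepsilon_k}\,f_k .$$
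Hence $Q(K)$ is a combination of the $\Phi_\lambda$ and $\varphi_\lambda$, in which $\Phi_{\varepsilon_j}$ has coefficient
$$|w|^{2m}\big(g_j^2+2f_j\operatorname{Re}h_j\big).$$

Suppose that $Q(K)=LZ$. Since $Q(K)$ is invariant under $C_{\infty v}$, we may average $Z$ over this group. By (5), the coefficient of $\Phi_{\varepsilon_j}$ in $LZ$ then lies in $|w|^{2m}f_j\mathcal F_m$. So $g_j^2\in f_j\mathcal F_m$, and Lemma A.2 makes $g_j$ a multiple of $f_j$. By its formula, $g_j=0$. This holds for all $j$ and $m$, so $K=0$.

By the claim and part (i), $LY+Q(K)$ does not vanish on the compact set $\|Y\|+\|K\|^2=1$. It scales by $t^2$ under $(Y,K)\mapsto(t^2Y,tK)$. Its norm is therefore comparable to $\|Y\|+\|K\|^2$. Taylor's theorem gives
$$N[H^\star+\Delta]-N[H^\star]=LY+Q(K)+O\big(\|\Delta\|\,(\|Y\|+\|K\|^2)\big),$$
and (2) follows. ∎

### A.3 Nonlinear molecules

**Proof of Lemma 3.4.** The product of the Gaussians $(\alpha,\mathbf A)$ and $(\beta,\mathbf B)$ is a multiple of the Gaussian determined by $(\alpha+\beta,\ \alpha\mathbf A+\beta\mathbf B)$. These data are linear in the exponent parameters. Outside finitely many hyperplanes, two products therefore have the same data only if the data agree identically in the parameters.

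Let $a$ be contracted and $b$ arbitrary. Choose Gaussians $(\alpha,\mathbf A)$ in $a$ and $(\beta,\mathbf B)$ in $b$ with different exponent parameters. A product with identically the same data must use the same two parameters, say at centres $\mathbf C$ and $\mathbf D$. Then $\alpha(\mathbf A-\mathbf C)+\beta(\mathbf B-\mathbf D)$ vanishes identically, so $\mathbf C=\mathbf A$ and $\mathbf D=\mathbf B$. This Gaussian thus occurs in $R_aR_b$ and in no other product. ∎

Call a level $\Psi$ of multiplicity $d$ *rigid* if it has two properties:

- **(R1)** If $X\in\mathcal U^d$ and $\Psi\cdot X=0$, then $X=\omega\Psi$ for a constant antisymmetric matrix $\omega$.
- **(R2)** If $\hat\Psi\in\mathcal U^d$ and $|\hat\Psi|=|\Psi|$, then $\hat\Psi=O\Psi$ for a constant orthogonal matrix $O$.

**Lemma A.3.** *A level that satisfies (a), (b) or (c) of Theorem 3.5 is rigid.*

*Proof.* Case (a) follows from $\psi X=0$ and $(\hat\psi-\psi)(\hat\psi+\psi)=0$.

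For the other cases, let $\mathbf x_b$ and $\hat{\mathbf p}_b$ be the coefficients of $X$ and $\hat\Psi$. Expand the hypotheses of (R1) and (R2) in the products $R_cR_e$. For every isolated $a$ and every $b$, they give respectively
$$\mathbf p_a\cdot\mathbf x_b+\mathbf x_a\cdot\mathbf p_b=0,\tag{7}$$
$$\hat{\mathbf p}_a\cdot\hat{\mathbf p}_b=\mathbf p_a\cdot\mathbf p_b.\tag{8}$$

*Case (c).* Choose $d$ isolated $s$ shells whose vectors $\mathbf p_a$ form a basis.

For (R1), define $\omega$ by $\omega\mathbf p_a=\mathbf x_a$ on these shells. It is antisymmetric by (7). Replace $X$ by $X-\omega\Psi$. Then (7) says that every $\mathbf x_b$ is orthogonal to a basis, so it vanishes.

For (R2), equation (8) gives an orthogonal $O$ with $\hat{\mathbf p}_a=O\mathbf p_a$ on the chosen shells. Applying (8) again gives $\hat{\mathbf p}_b=O\mathbf p_b$ for all $b$.

*Case (b).* We use complex notation, $\psi=\sum_bR_bp_b$, and first prove the following statement.

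> (E) If $\zeta$ is a complex rational function and $\zeta\psi\in\mathcal U+i\mathcal U$, then $\zeta$ is constant.

By independence of the $R_b$, the function $\zeta p_b$ is a polynomial of shell $b$. Both $p_b$ and $\zeta p_b$ are thus homogeneous of degree $l_b$ about $\mathbf A_b$. Euler's identity gives $(\mathbf r-\mathbf A_b)\cdot\nabla\zeta=0$ whenever $p_b\ne0$. For three non-collinear centres, the vectors $\mathbf r-\mathbf A_b$ form a basis at every $\mathbf r$ outside their plane. So $\nabla\zeta=0$, which proves (E).

Now fix an isolated shell $a$ with $p_a\ne0$.

For (R2), multiply (8) by $R_b$ and sum over $b$. This shows that $\hat\psi\,\overline{\hat p_a}$ and $\psi\,\overline{p_a}$ have the same real part. They also have the same modulus, by (8) with $b=a$. By analyticity, their imaginary parts agree up to one global sign. After conjugating $\hat\psi$ if necessary,
$$\hat\psi=\big(\overline{p_a}\,/\,\overline{\hat p_a}\big)\,\psi .$$
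The factor has modulus one and is constant by (E).

For (R1), write $\chi=\sum_bR_b\chi_b$ for $X$. Equation (7) with $b=a$ gives $\chi_a=i\zeta p_a$, with $\zeta$ real and rational. Put $\eta=\chi-i\zeta\psi$. Then $\operatorname{Re}(\bar\psi\eta)=0$. Multiplying (7) by $R_b$ and summing gives
$$\operatorname{Re}(\overline{p_a}\,\eta)=\operatorname{Re}(\overline{p_a}\,\chi+\overline{\chi_a}\,\psi)=0 .$$

Suppose that $\psi/p_a$ were real wherever it is defined. Then $\bar\psi=(\overline{p_a}/p_a)\psi$, and (E) would make $\psi_1$ and $\psi_2$ linearly dependent. So $\psi$ and $p_a$ are independent over $\mathbb R$ on a dense set. There $\eta$ is orthogonal to both, and hence $\eta=0$. Thus $\chi=i\zeta\psi$, and $\zeta$ is constant by (E). ∎

**Proof of Theorem 3.5.** Let $\Delta$ be blind. By (6) and (R1), $X_\lambda=\omega\Psi_\lambda$. The components of $X_\lambda$ are orthogonal to the level, so $X_\lambda=0$ and $\Delta_{\lambda\mu}=0$ for $\mu\ne\lambda$. Applied to $\Delta_{\lambda\lambda}\Psi_\lambda$, (R1) shows that the symmetric block $\Delta_{\lambda\lambda}$ is antisymmetric, hence zero. This proves (i).

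Part (ii) follows from Lemma A.1(a) and (R2).

For (iii), the ratio $\mathcal L(\hat H)/\|\hat H-H^\star\|^2$ is bounded below near $H^\star$ by (i). On the rest of a compact set it is bounded below by (ii) and continuity. ∎

**Proof of Corollary 3.6.** A $G$-invariant Hamiltonian consists of one arbitrary symmetric or Hermitian matrix on the multiplicity space of each real irreducible representation $V$. For almost every such Hamiltonian, all levels are irreducible and the eigenvectors avoid any finite list of proper subspaces. So a level of type $V$ has nonzero coefficients on every orbit of shells whose span contains $V$.

If this is an orbit of isolated $s$ shells, the coefficients span a nonzero invariant subspace of $\mathbb R^d$, and (c) holds. If $\dim V=2$ and the orbit is isolated with non-collinear centres, (b) holds.

By Frobenius reciprocity, $V$ occurs in the orbit of a shell at $\mathbf A$ exactly when $V$ and the shell share a constituent under the stabilizer $G_{\mathbf A}$. It remains to check this for $\dim V\ge2$.

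*Axial groups.* Here $G\subset O(2)\times\{\pm1\}$ and $\dim V=2$. Such a $V$ exists only if $G$ has an element of order at least three. The orbit of an off-axis atom is then non-collinear.

In the radial, tangential and axial frame, $G_{\mathbf A}\subseteq\{\operatorname{diag}(1,\pm1,\pm1)\}$. A $p$ shell contains every character of $G_{\mathbf A}$, with one exception: when $G_{\mathbf A}$ has order four, it misses the character that is $-1$ on both mirrors.

If $V$ contained only that character, the vertical mirror would act on $V$ as $-1$. Conjugation by this mirror inverts every element of $G\cap(SO(2)\times\{\pm1\})$. So $G$ would act on $V$ by commuting involutions, contradicting irreducibility. Hence (b) holds.

*Cubic and icosahedral groups.* The stabilizer is trivial or generated by one mirror, and the orbit is non-collinear. A $p$ shell contains all characters of the stabilizer, so (b) holds when $\dim V=2$. The character tables of these seven groups show that no mirror acts as $-1$ when $\dim V\ge3$. Then $V$ has a $G_{\mathbf A}$-fixed vector, and (c) holds. ∎

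**The $T_1$ level of methane.** Under the assumptions of Sec. 4, all other levels are rigid. A Hamiltonian with the same $N$ shares those levels, and hence also their orthogonal complement. This gives identifiability.

Likewise, a blind error can be nonzero only in the $3\times3$ block $D$ of the $T_1$ level. With carbon at the origin, this level is a multiple of $\sum_{\mathbf A}R_{\mathbf A}\,\mathbf A\times\mathbf r$, summed over the four hydrogen $p$ shells. By (6) and isolation,
$$(\mathbf A\times\mathbf r)\cdot D\,(\mathbf A\times\mathbf r)=0\quad\text{for each }\mathbf A .$$
The quadratic form $D$ vanishes on four distinct planes, so $D=0$. Stability follows as before.

### A.4 The complete-basis limit

**Proof of Theorem 3.7.** Since $q$ commutes with $T$, the operator $\Omega_q$ is real, antisymmetric and commutes with $T$. The complexified $L^2$ is a finite orthogonal sum of eigenspaces of $T$. On the eigenspace with eigenvalue $e^{i\theta}$, $\Omega_q$ is multiplication by $2iq\sin\theta$. This proves (3).

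For (i), let $S\ge0$ be bounded and commute with $T$. Then $S=\sum_\theta S_\theta$, where $S_\theta\ge0$ acts on one eigenspace. With $u_\theta=e^{2iq\sin\theta}$,
$$U_qSU_q^{-1}=\sum_\theta u_\theta S_\theta\,\bar u_\theta .$$
Multiplication by $u_\theta$ is unitary and commutes with $1_D$. Therefore $\operatorname{tr}(1_DU_qSU_q^{-1}1_D)=\operatorname{tr}(1_DS1_D)$ in $[0,\infty]$. Take $S=s_E(H)$.

For the rest of (ii), let $v\in L^2$. Since $\nabla q\ne0$ almost everywhere, the image of the measure $\bar v\psi\,d\mathbf r$ under $q$ has an integrable density. By the Riemann–Lebesgue lemma, $\int e^{2itq\sin\theta}\,\bar v\psi\,d\mathbf r\to0$.

For (iii), put $S=s_E(H)$. The density of $\tilde US\tilde U^{-1}$ is $N[\hat H]$, and by the argument for (i), the density of $U_qSU_q^{-1}$ is $N[H]$. The difference of these operators is
$$(\tilde U-U_q)\,S\,\tilde U^\top+U_q\,S\,(\tilde U-U_q)^\top .$$
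The $L^1$ norm of the density of an operator is at most its trace norm, which gives (4).

If $\Pi\to1$ strongly, the uniformly bounded operators $\Pi\Omega_q\Pi$ converge strongly to $\Omega_q$, and so $\tilde U\to U_q$ strongly. A bounded, strongly null sequence multiplied on the right by a trace-norm convergent sequence tends to zero in trace norm. ∎

### A.5 The derivative signal

**Proof of Proposition 3.9.** The separation by energy profiles in Lemma A.1 applies also to $N_{\alpha\beta}$, so we may work one level at a time. Simple levels are rigid.

For a double level, choose a ball on which $\psi=\sqrt\rho\,e^{i\vartheta}$ with $\rho>0$ and $\nabla\vartheta\ne0$. Such a ball exists because $\psi_1$ and $\psi_2$ are independent. On it,
$$\operatorname{Re}(\partial_\alpha\bar\psi\,\partial_\beta\psi)=\partial_\alpha\sqrt\rho\;\partial_\beta\sqrt\rho+\rho\,\partial_\alpha\vartheta\,\partial_\beta\vartheta .$$
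A level $\hat\psi$ with the same data therefore has $\nabla\hat\vartheta=\pm\nabla\vartheta$, with one sign on the whole ball by continuity. So $\hat\psi$ is a constant unimodular multiple of $\psi$ or of $\bar\psi$ on the ball, and by analyticity everywhere. This proves identifiability.

Now let $\Delta$ have zero response in both signals. Lemma A.1 gives $\Delta_{\lambda\lambda}=0$, and $\chi=i\zeta\psi$ on the ball with $\zeta$ real. The coefficient of $\Phi_\lambda$ in the response of $N_{\alpha\beta}$ is
$$\rho\,(\partial_\alpha\vartheta\,\partial_\beta\zeta+\partial_\alpha\zeta\,\partial_\beta\vartheta).$$
It vanishes for all $\alpha,\beta$ only if $\nabla\zeta=0$. Then $\chi$ is a constant multiple of $\psi$. It is also orthogonal to the level, so it is zero. Hence $\Delta=0$. ∎

## B Limitations and Future Work

The results concern the LDOS term alone. The training objective of Sun et al. (2026) also contains an element-wise term, which does penalize twists. We have not measured how large twists are in trained networks.

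The positive results use $N$ on all of space, and their constants are not explicit. The blind directions and exact ambiguities persist under any sampling.

Isolation is proved for almost every choice of exponents. For a given basis and geometry it can be decided by finitely many comparisons of product Gaussians and linear algebra, but we have not done this for published exponent tables. Statements about almost every Hamiltonian do not certify a particular DFT reference. For that, the coefficient conditions of Theorem 3.5 should be checked directly.

Corollary 3.6 does not cover cubic or icosahedral molecules whose atoms all lie on rotation axes. We treated methane separately, and cases such as cubane and SF₆ remain open. So does the extension of Proposition 3.9 to higher multiplicities.
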